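# Median Diffusion Models: Recovering the Score from an L1 Denoiser at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplace increments lead to diffusion models trained with an $L^1$ loss. This loss learns the posterior median, whereas sampling requires the posterior mean. We determine how much of the mean the $L^1$ loss controls. For every integrable data distribution, dimension and noise level, a denoiser with excess $L^1$ risk $\varepsilon$ per coordinate can be converted into a noise predictor with mean squared error $O(1/\log(1/\varepsilon))$ per coordinate. The conversion does not use the data, and no conversion achieves a better rate. The resulting sampler is consistent, and its KL divergence per dimension is optimal up to the logarithmic length of the noise schedule. The proof rests on a new inequality for exponential families: if two distributions have the same median under all tilts $|\theta|\le\Theta$, their means differ by at most $C/\Theta$. We obtain it from a contraction property of a non-normal random walk driven by the median.

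## 1 Introduction

The theory of diffusion models rests on one fact: the excess squared denoising loss equals the error of the score, and so bounds the error of the sampler (Song et al., 2021; Chen et al., 2023). Li (2024) showed that other laws for the diffusion increments produce other losses. In particular, Laplace increments give losses that approach a weighted $L^1$ norm of the residual. That paper asks whether score matching in such a norm (there called an EMD norm) keeps the usual statistical guarantees, beginning with consistency. The question matters in practice, since $L^1$ training is in use and has been found to reduce sample diversity (Saharia et al., 2022).

The obstacle is that the $L^1$ loss is minimized by the posterior median, for which there is no Tweedie formula. The closest results concern linear medians. Letac et al. (2018) and Barnes et al. (2024) proved that a linear median forces a Gaussian distribution. Barnes and Dytso (2025) proved a stability version in one dimension, for bounded densities whose median is close to linear in a strong weighted sense. These arguments use convolution equations and Hermite expansions, which depend on linearity.

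In this work we treat arbitrary distributions. We prove an approximate Tweedie formula for the median, with a sharp error term and a universal constant. From it we derive the optimal rate at which the $L^1$ loss controls the score, and a consistent sampler. The data may have atoms, lie on a manifold or have unbounded support.

## 2 Background

Let $X\sim\mu$ on $\mathbb R^d$ with $\mathbb E\|X\|<\infty$. Let $Y=X+\sigma\mathbf z$, where $\mathbf z$ is an independent standard Gaussian. By Tweedie's formula, the score of $Y$ is $(a(y)-y)/\sigma^2$, where $a(y)=\mathbb E[X\mid Y=y]$. For a measurable denoiser $D:\mathbb R^d\to\mathbb R^d$, define

$$\mathcal E_\sigma(D)=\frac1{\sigma d}\Big(\mathbb E\|X-D(Y)\|_1-\inf_{D'}\mathbb E\|X-D'(Y)\|_1\Big).$$

This is the excess $L^1$ loss per coordinate of the noise predictor $(y-D(y))/\sigma$.

For a distribution $\pi$ on $\mathbb R$, write $\pi_\theta(dx)\propto e^{\theta x}\pi(dx)$ for its tilts, and

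$$\operatorname{Reg}(\pi,\delta)=\int|x-\delta|\,d\pi-\min_{\delta'}\int|x-\delta'|\,d\pi$$

for the regret of $\delta$ as a median. Moving $y$ to $y+\sigma^2\theta e_i$ tilts the posterior of $X_i$ by $\theta$. So an $L^1$ denoiser, read along a coordinate line, reports approximate medians of an exponential family.

Throughout, $c$ and $C$ are positive universal constants.

| Loss | Minimizer | Noise-prediction error per coordinate | KL per dimension |
|---|---|---|---|
| $L^2$ | posterior mean | $\varepsilon$ | $O(S\varepsilon)$ |
| $L^1$ | posterior median | between $c/L$ and $C/L$ | between $c/L$ and $CS/L$ |

*Table 1. Guarantees at excess risk $\varepsilon=e^{-L}$, where $S$ is the logarithmic length of the noise schedule. The first row is classical and omits discretization and initialization errors. The second row is proved in Section 4.*

## 3 Recovering the Mean from the Median

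### 3.1 Median Walks

Let $\pi$ have finite support $x_0<\dots<x_n$. Put $s_j(x)=1$ for $x\ge x_j$ and $s_j(x)=-1$ otherwise. For $1\le j\le n$, the *threshold* $\theta_j$ is the unique tilt with $\mathbb E_{\pi_{\theta_j}}s_j=0$. The thresholds increase with $j$. The right-continuous median $m(\theta)$ of $\pi_\theta$ is a step function that jumps from $x_{j-1}$ to $x_j$ at $\theta_j$. Set

$$F_x(s,s')=\exp\int_s^{s'}(x-m(t))\,dt,\qquad F_x(s)=F_x(0,s),\qquad F(s)=\mathbb E_\pi F_X(s).$$

Then $\pi_s(x)=\pi(x)F_x(s)/F(s)$.

**Definition 3.1 (Median Walks).** The median walk has a position $s$, a direction and a memory $x$. It moves at unit speed. At rate $|m(s)-x|$ it is *refreshed*: its memory becomes $m(s)$, and a fair coin chooses its direction. Right-movers have $x\le m(s)$ and left-movers have $x\ge m(s)$.

This is a variant of the zig-zag process (Bierkens et al., 2019). For $m(s)=s$, the displacement between refreshments has density $\frac12|u|e^{-u^2/2}$, which is the kernel of the convolution equation of Letac et al. (2018).

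**Theorem 3.2 (Median Tweedie Formula).** *Let $\pi$ be finitely supported in an interval of length $\Delta$. Suppose that none of $-\Theta,0,\Theta$ is a threshold. There are numbers $\hat a$ and $\Gamma_j$, determined by $m$ on $[-\Theta,\Theta]$, such that on the support of $\pi$*

$$x-\hat a=\sum_{|\theta_j|<\Theta}\Gamma_j\,s_j(x)F_x(\theta_j)+R(x),\tag{1}$$

*where*

$$\mathbb E_\pi|R|\le C/\Theta,\qquad|\Gamma_j|\le Ce^{4\Delta\Theta}(x_j-x_{j-1}).$$

The sum in (1) has mean zero under $\pi$, so $\hat a$ is within $C/\Theta$ of the mean of $\pi$. The number $\hat a$ is explicit. Run the walk on $[-\Theta,\Theta]$, turning it around and resetting its memory to $m(\pm\Theta)$ at the ends. Then $\hat a$ is the long-run average of its memory at crossings of the origin.

### 3.2 A Stability Principle

For an interval $I$ and a measurable $\delta:[-\Theta,\Theta]\to I$, define

$$J(\pi)=\int_{-\Theta}^{\Theta}\operatorname{Reg}(\pi_\theta,\delta(\theta))\,d\theta.\tag{2}$$

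**Theorem 3.3 (Median Stability Principle).** *If $I$ has length $\Delta$, then for all distributions $\pi,\pi'$ on $I$,*

$$|\operatorname{mean}(\pi)-\operatorname{mean}(\pi')|\le\frac C\Theta+C\Delta e^{5\Delta\Theta}\sqrt{J(\pi)+J(\pi')}.$$

The first term is sharp. The laws $\Theta^{-1}\mathrm{Bernoulli}(1/16)$ and $\Theta^{-1}\mathrm{Bernoulli}(3/16)$ both have median zero for $|\theta|\le\Theta$, and their means differ by $1/(8\Theta)$. This term does not depend on $\Delta$, so we can remove the restriction on the support.

**Corollary 3.4.** *If two priors on $\mathbb R$ share a posterior median at every point of $[y-w,y+w]$, then their posterior means at $y$ differ by at most $C\sigma^2/w$.*

Letting $w\to\infty$, with one prior Gaussian, recovers the characterization of Barnes et al. (2024).

## 4 Median Diffusion Models

We now apply Theorem 3.3 to trained denoisers. Appendix A contains the derivations.

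### 4.1 Recovering the Score

Fix $L\ge1$, and set $\rho=\sqrt L$, $\Theta=\rho/100$ and $I=[-\rho,\rho]$. Given $y$ and $i$, let $\delta(\theta)$ be

$$\big(D_i(y+\sigma\theta e_i)-y_i\big)/\sigma,$$

clipped to $I$. Let $\hat\pi$ minimize (2) over distributions on $I$, and define

$$\widehat D_i(y)=y_i+\sigma\operatorname{mean}(\hat\pi).$$

The set of distributions on $I$ is weakly compact and $J$ is continuous, so a minimizer can be chosen measurably in $y$. The construction does not involve $\mu$.

**Theorem 4.1 (Score Recovery).** *For every $\mu$, $d$, $\sigma$, $D$ and $L\ge1$,*

$$\frac1{\sigma^2d}\,\mathbb E\|\widehat D(Y)-a(Y)\|_2^2\le C\Big(\frac1L+e^{L/4}\sqrt{\mathcal E_\sigma(D)}\Big).$$

*In particular, the left side is at most $C/L$ when $\mathcal E_\sigma(D)\le e^{-L}$.*

### 4.2 Sampling

Suppose $\mathbb E\|X\|_2^2\le dr^2$. The target is $\mu_\gamma=\mu*\mathcal N(0,\gamma^2I_d)$, for some $0<\gamma\le r$. For $L\ge2$, set

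$$S=\log(Lr^2/\gamma^2),\qquad N=\lceil LS\rceil,\qquad t_k=\frac{e^{kS/N}}{Lr^2},\qquad h_k=t_{k+1}-t_k.$$

Thus $t_N=\gamma^{-2}$. Let $D_k$ be a denoiser for the level $\sigma_k=t_k^{-1/2}$. Draw $\xi_0\sim\mathcal N(0,t_0I_d)$ and iterate

$$\xi_{k+1}=\xi_k+h_k\widehat D_k(\xi_k/t_k)+\sqrt{h_k}\,\mathbf z_k,$$

with independent standard Gaussians $\mathbf z_k$. Let $Q$ be the law of $\xi_N/t_N$. This is the usual diffusion sampler with $\widehat D_k$ in place of $D_k$.

**Theorem 4.2 (Sampling).** *If $\frac1N\sum_{k<N}\mathcal E_{\sigma_k}(D_k)\le e^{-L}$, then*

$$KL(\mu_\gamma\,\|\,Q)\le\frac{CdS}{L}.$$

Since $S/L\to0$ as $L\to\infty$, any training procedure whose excess $L^1$ risk tends to zero yields a consistent sampler. The bound per dimension and the number of steps $N$ do not depend on $d$.

### 4.3 Optimality

**Theorem 4.3 (Lower Bounds).** *For every $d$, $L\ge1$ and $\gamma>0$, there is a finite family of product distributions on $[0,\gamma]^d$ with the following properties. For every member, the denoiser $D\equiv0$ has $\mathcal E_\sigma(D)\le e^{-L}$ at all $\sigma\ge\gamma$. Moreover:*

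1. *At level $\sigma=\gamma$, every function $\widehat D$ has $\mathbb E\|\widehat D(Y)-a(Y)\|_2^2\ge c\gamma^2d/L$ for some member.*
2. *Every distribution $Q$ has $KL(\mu_\gamma\|Q)\ge cd/L$ for some member.*
3. *If $L\le cd$, every distribution $Q$ has $TV(\mu_\gamma,Q)\ge1/3$ for some member.*

So Theorem 4.1 is optimal up to a constant, and Theorem 4.2 is optimal up to the factor $S$. By Pinsker's inequality, the excess risk needed for small total variation error is $\exp(-d)$, up to logarithmic factors in the exponent.

## 5 Conclusion and Limitations

The $L^1$ denoising loss controls the score of every distribution, with a modulus that is exactly logarithmic. This answers the consistency question of Li (2024) for the $L^1$ loss: consistency holds once the denoiser is converted, but the polynomial rate of squared loss is lost.

We do not treat efficiency, asymptotic normality or smoothed versions of the $L^1$ loss. The sampling lower bounds concern denoisers trained at noise levels no smaller than that of the target. The conversion solves $d$ one-dimensional problems per step, and we have not analyzed their cost or optimized any constants. We report no experiments.

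## Appendix A: Derivations

### A.1 Truncation and Corollary 3.4

Let $I=[-\rho,\rho]$, and let $\nu$ be a distribution with finite mean. Write $\nu^I$ for $\nu$ conditioned on $I$, taken to be the point mass at $0$ if $\nu(I)=0$. Conditioning commutes with tilting. If $\bar\delta$ is $\delta$ clipped to $I$, then

$$\operatorname{Reg}(\nu^I,\bar\delta)\le\min\{2\rho,\ \operatorname{Reg}(\nu,\delta)+4\rho\,\nu(I^c)\}.\tag{3}$$

The first bound is clear. For the second, let $\phi(u)=\int|x-u|\,d\nu$, and let $u^*$ be a median of $\nu^I$. Since $\bar\delta$ lies between $\delta$ and $u^*$, convexity gives

$$\operatorname{Reg}(\nu,\delta)\ge\phi(\bar\delta)-\phi(u^*)\ge\nu(I)\operatorname{Reg}(\nu^I,\bar\delta)-2\rho\,\nu(I^c).$$

Together with the first bound, this proves (3).

For Corollary 3.4, take $\Theta=w/\sigma^2$ and apply Theorem 3.3 to the two posteriors at $y$, conditioned on $I$. Their tilts have Gaussian tails, uniformly in $|\theta|\le\Theta$. By (3), both values of $J$ decay at a Gaussian rate in $\rho$. Let $\rho\to\infty$. ∎

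### A.2 Deriving Theorem 4.1

By scaling, take $\sigma=1$. Fix $i$, and let $\nu$ be the law of $X_i-y_i$ given $Y=y$. Its law given $Y=y+\theta e_i$ is $\nu_\theta$.

Let $\operatorname{reg}_i(y)$ be the regret of $D_i(y)$ under the posterior of $X_i$, and let $\varepsilon_i=\mathbb E\operatorname{reg}_i(Y)$. Then $\sum_i\varepsilon_i=d\,\mathcal E_1(D)$. Define

$$\phi(y)=\min\big\{2\rho,\ \operatorname{reg}_i(y)+4\rho\,\mathbb P(|\mathbf z_i|>\rho-\Theta\mid Y=y)\big\}.$$

By (3), $J(\nu^I)\le\int_{-\Theta}^\Theta\phi(y+\theta e_i)\,d\theta$. Also $\mathbb E\phi(Y)\le\varepsilon_i+8\rho e^{-0.49L}$. A Gaussian change of measure and Cauchy–Schwarz give

$$\mathbb E\phi(Y+\theta e_i)=\mathbb E\big[\phi(Y)e^{\theta\mathbf z_i-\theta^2/2}\big]\le e^{\theta^2/2}\sqrt{2\rho\,\mathbb E\phi(Y)}.$$

Apply Theorem 3.3 with $\Delta=2\rho$, using $J(\hat\pi)\le J(\nu^I)$. Since $20\rho\Theta=L/5$ and $\Theta^2/2=L/20000$,

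$$\mathbb E\big(\operatorname{mean}\hat\pi-\operatorname{mean}\nu^I\big)^2\le\frac C{\Theta^2}+C\rho^2e^{L/5}\,\mathbb EJ(\nu^I)\le\frac CL+Ce^{L/4}\sqrt{\varepsilon_i}.$$

Finally,

$$|\operatorname{mean}\nu-\operatorname{mean}\nu^I|\le2\,\mathbb E\big[|\mathbf z_i|\mathbf 1_{|\mathbf z_i|>\rho}\mid Y=y\big],$$

and the right side has second moment at most $C/L$. Average over $i$ and use concavity of the square root. ∎

### A.3 Deriving Theorem 4.2

This step follows the information-theoretic analysis of Reeves and Pfister (2025). Let $Y_t=tX+B_t$, with $B$ a Brownian motion. Put $a_t=\mathbb E[X\mid Y_t]$ and $M(t)=\mathbb E\|X-a_t\|_2^2$. The function $M$ is nonincreasing, and $tM(t)\le d$.

The I-MMSE formula (Guo et al., 2005) states that $\frac{d}{dt}I(X;Y_t)=M(t)/2$. So the expected KL divergence from the $k$-th transition of $(Y_{t_k})$ to that of the sampler is

$$\frac{h_k}2\mathbb E\|X-\widehat D_k\|_2^2-I(X;Y_{t_{k+1}}\mid Y_{t_k})=\frac{h_k}2\mathbb E\|a_{t_k}-\widehat D_k\|_2^2+\frac12\int_{t_k}^{t_{k+1}}\big(M(t_k)-M(t)\big)dt,$$

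where $\widehat D_k$ is evaluated at $Y_{t_k}/t_k$.

Write $h_k=\eta t_k$, so that $\eta\le2/L$ and $N\eta\le2S$. By Theorem 4.1 and Jensen's inequality, the first terms sum to at most $CdS/L$. Summing by parts, the second terms sum to at most

$$\eta\sum_kt_k\big(M(t_k)-M(t_{k+1})\big)\le\eta d(1+N\eta)\le CdS/L.$$

The initial divergence is at most $t_0\mathbb E\|X\|_2^2/2\le d/(2L)$. The chain rule and data processing finish the proof. ∎

### A.4 Deriving Theorem 4.3

By scaling, take $\gamma=1$, and set $\alpha=(2L)^{-1/2}$. For $p\in\{1/16,3/16\}^d$, let the coordinates $X_i\sim\alpha\cdot\mathrm{Bernoulli}(p_i)$ be independent.

At level $\sigma\ge1$, the posterior log-odds of $X_i=\alpha$ are at most $\log(3/13)+1/4+\alpha\mathbf z_i/\sigma$. So zero is a posterior median unless $\alpha\mathbf z_i>1$, an event of probability at most $e^{-L}$. The regret is at most $\alpha\le1$, so $\mathcal E_\sigma(0)\le e^{-L}$.

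Now take $\sigma=1$ and draw $p$ uniformly.

1. The other coordinates of $Y$ are independent of $(p_i,Y_i)$. On $|Y_i|\le1$, both possible densities of $Y_i$ are at least $c$, and the two posterior means differ by at least $c\alpha$. So each coordinate contributes at least $c\alpha^2$ to the average error.
2. The two values of $\mathbb P(Y_i>0)$ differ by at least $c\alpha$. By Pinsker's inequality, the average of $KL(\mu_1\|Q)$ over $p$ is at least $I(p;Y)=d\,I(p_1;Y_1)\ge cd\alpha^2$.
3. Consider the two constant vectors $p$. Count the positive coordinates of $Y$ and apply Hoeffding's inequality. The two laws of $Y$ are at total variation distance at least $2/3$ once $d\alpha^2\ge C$. ∎

## Appendix B: Proofs

### B.1 Simple Properties of Median Walks

We stop the walk when it leaves a given interval. After each refreshment it exits with probability bounded below, so the expectations below are finite.

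Given a payoff, let $V(s,x)$ and $U(s,x)$ be its expectations for a right-mover and a left-mover at $s$ with memory $x$. Let

$$G(s)=\tfrac12\big(V(s,m(s))+U(s,m(s))\big)$$

be its expectation after a refreshment at $s$. A right-mover flies from $s$ to $s'$ without refreshment with probability $F_x(s,s')$. Every statement has a mirror image under $(s,x)\mapsto(-s,-x)$.

Two right-movers with memories $x<x'$ can be coupled so that the first has an extra refreshment clock of rate $x'-x$. Suppose the payoff is collected on exit and does not depend on the memory at a right exit. Then the coupling gives

$$V(s,x')-V(s,x)=(x'-x)\int_{s'>s}F_x(s,s')\big(V(s',x')-G(s')\big)\,ds'.\tag{4}$$

**Lemma B.1.** *Consider the walk on $[\theta,\theta']$, with payoff one for a right exit and zero otherwise. There is a probability measure $\omega$ on $[\theta,\theta']$, with $\omega([\theta,s])=G(s)$ for $s<\theta'$, such that*

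$$V(s,x)=G(s)+\int_{(s,\theta']}F_x(s,s')\,\omega(ds').\tag{5}$$

*Hence $V$ is nondecreasing and convex in $x$, and $G(s)\le V(s,x)\le2G(s)$. Moreover, $V(\theta,x)\ge\frac12V(\theta,m(\theta))$.*

*Proof.* Take two walks refreshed at $s<s'$. Give them the same coin and the same exponential variable for the integrated refreshment rate. Since $m$ is nondecreasing, their next refreshment positions, or exits, stay in order. By induction, $G$ is nondecreasing.

Conditioning on the first refreshment and integrating by parts gives (5). The remaining claims follow from $V(s,m(s))\le2G(s)$, with equality at $s=\theta$. ∎

In particular, we have the following **crossing bound**. Whatever its memory, a right-mover at $s$ reaches $s'$ before returning below $s$ with probability at least $\frac12F_{m(s)}(s,s')$.

For the walk on $[\theta,\Theta]$, write $p_\theta(x)$ for the probability that a right-mover at $\theta$ with memory $x$ exits on the right. Write $q_\theta(x)$ for the probability that a left-mover at $\Theta$ with memory $x$ exits on the left. Abbreviate $\bar p_\theta=p_\theta(m(\theta))$ and $\bar q_\theta=q_\theta(m(\Theta))$.

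**Lemma B.2.** *Consider the walk on $[\theta,\Theta]$, with $\theta<0$. Pay $k(x)$ at each crossing of $0$ with memory $x$, and pay a constant at a right exit. Put $W=V-G$ for $x\le m(s)$ and $W=G-U$ for $x\ge m(s)$. Let $\Gamma_j$ be the jump of $G$ at $\theta_j$. Then, on the support of $\pi$,*

$$k(x)=\sum_{\theta<\theta_j<\Theta}\Gamma_js_j(x)F_x(\theta_j)+F_x(\theta)W(\theta,x)-F_x(\Theta)W(\Theta,x).\tag{6}$$

*Moreover, for $-\Theta\le\theta<0$,*

$$\bar p_{-\Theta}F(-\Theta)\le4\bar p_\theta F(\theta).\tag{7}$$

*Proof.* The two definitions of $W$ agree at $x=m(s)$. Away from the thresholds and the origin, we have

$$\partial_sV=(m-x)(V-G),\qquad\partial_sU=(m-x)(U-G),$$

and $G$ is locally constant. So $F_x(s)W(s,x)$ is locally constant there. At $\theta_j$, the function $W$ jumps by $\Gamma_js_j(x)$. At the origin it jumps by $-k(x)$. Adding the jumps gives (6).

For (7), take $k=0$ and exit payoff one, and integrate (6) against $\pi$. The sum vanishes, so

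$$F(\theta)\,\mathbb E_{\pi_\theta}W(\theta,X)=F(\Theta)\,\mathbb E_{\pi_\Theta}W(\Theta,X).$$

By Lemma B.1, $0\le W(\theta,x)\le\bar p_\theta/2$. The upper bound is attained for $x\ge m(\theta)$, which carries at least half of the mass of $\pi_\theta$. The mirror statement holds at $\Theta$. Thus $\bar p_\theta F(\theta)$ and $\bar q_\theta F(\Theta)$ are within a factor of two of each other. Since $\bar q_\theta$ is nondecreasing in $\theta$, (7) follows. ∎

### B.2 Main Result

*Proof of Theorem 3.2.* Consider the walk on $[-\Theta,\Theta]$. Start it at $\pm\Theta$, heading inward, with memory $m(\pm\Theta)$. Let $N_\pm$ be its expected number of crossings of $0$, and let $n_\pm$ be the expected sum of its memories at those crossings. With $\bar p=\bar p_{-\Theta}$ and $\bar q=\bar q_{-\Theta}$, define

$$\hat a=\frac{n_-/\bar p+n_+/\bar q}{N_-/\bar p+N_+/\bar q},\qquad\beta=-\frac{n_--\hat aN_-}{\bar p}=\frac{n_+-\hat aN_+}{\bar q}.$$

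Apply (6) with $\theta=-\Theta$, $k(x)=x-\hat a$ and exit payoff $\beta$. This gives (1), with

$$R(x)=F_x(-\Theta)W(-\Theta,x)-F_x(\Theta)W(\Theta,x).$$

**The coefficients.** Each crossing of $0$ is the last one with probability at least $e^{-\Delta\Theta}$. Also $\bar p\ge e^{-2\Delta\Theta}$ and $|x-\hat a|\le\Delta$. Hence $|U|,|V|,|G|\le2\Delta e^{3\Delta\Theta}$.

Under the extra-clock coupling, two walks with memories $x,x'$ separate with probability at most $2\Theta|x-x'|$. Before separating, their payoffs differ by at most $|x-x'|$. So $U$ and $V$ are $Ce^{4\Delta\Theta}$-Lipschitz in $x$, which gives the bound on $\Gamma_j$.

**The remainder.** Let $f_\theta(x)$ be the expected total of $k$ over crossings of $0$, for a right-mover started at $\theta$ on $[\theta,\Theta]$. Put $r_\theta=f_\theta/p_\theta$. Our choice of $\beta$ makes $G(-\Theta)=0$. Therefore $W(-\Theta,x)=0$ for $x\ge m(-\Theta)$, and otherwise

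$$W(-\Theta,x)=p_{-\Theta}(x)\big(r_{-\Theta}(x)-r_{-\Theta}(m(-\Theta))\big).\tag{8}$$

The second expression for $\beta$ gives the mirror formula at $\Theta$. So it suffices to bound the left boundary term.

Let $\ell$ be the infimum of those $u\in(0,\Theta/2]$ with $u\,(m(u)-m(-u))\ge1$. If there are none, let $\ell=\Theta/2$. The walk and the claimed bounds are invariant under translating $x$ and under $(s,x)\mapsto(s/\ell,\ell x)$. We may therefore assume that $\ell=1$ and $m(0)=0$. Then $\Theta\ge2$, and

$$|m|\le1\text{ on }(-1,1),\qquad\text{and either }\Theta=2\text{ or }m(1)-m((-1)^-)\ge1.\tag{9}$$

We use two lemmas.

**Lemma B.3 (Contraction).** *Suppose $r_{-1}$ is $K$-Lipschitz on $x\le m((-1)^-)$. Then for $\theta<-1$, the oscillation of $r_\theta$ over the support points $x\le m(\theta)$ is at most $8K/(-1-\theta)$.*

**Lemma B.4.** *Under (9), the hypothesis of Lemma B.3 holds with $K=C/\bar p_{-1}$. Also $F(-1)\le2e$.*

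Combining these lemmas with (7) and (8) gives

$$\mathbb E_\pi\big[F_X(-\Theta)|W(-\Theta,X)|\big]\le\frac{C\,\bar p_{-\Theta}F(-\Theta)}{\bar p_{-1}(\Theta-1)}\le\frac C\Theta.\qquad∎$$

*Proof of Lemma B.3.* We differentiate in the left endpoint $\theta$, as in the method of invariant imbedding (Bellman and Wing, 1975). A dot denotes $-\partial_\theta$. We suppress $\theta$ and write $m=m(\theta)$ when there is no argument. For $x<x'\le m$, put

$$u=m-x,\qquad u'=m-x',\qquad g=x'-x.$$

A prime on a function denotes its value at $x'$.

**Step 1: evolution equations.** Let $P(s)$ be the probability of a right exit after a refreshment at $s$. Consider also the payoff that equals the memory minus $m$ at a left exit, and zero at a right exit. Let $H(s)\ge0$ be its expectation after a refreshment at $s$, and let $V^H$ be its expectation for a right-mover. Define

$$B(x)=V^H(\theta,x)=\int_\theta^\Theta(m(s)-x)F_x(\theta,s)H(s)\,ds,\qquad b(x)=\int_\theta^\Theta F_x(\theta,s)H(s)\,ds,$$

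$$E(x)=\int_\theta^\Theta F_x(\theta,s)P(s)\,ds,\qquad\lambda(x)=E(x)/p(x).$$

These formulas show that $B\ge ub$, that $B/u$ is nonincreasing in $u$, and that $u\lambda\le1$.

Lower the endpoint by $d\theta$, within an interval where $m$ is constant. A left-mover that used to exit with memory $\tilde x$ is now refreshed and sent back with probability $\frac12(\tilde x-m)\,d\theta$, to first order. The starting right-mover is refreshed in the new segment with probability $u\,d\theta$. Hence

$$\dot f=-uf+\tfrac12(u+B)f(m),\qquad\dot p=-up+\tfrac12(u+B)p(m),\qquad\dot P(s)=\tfrac12H(s)p(m).$$

Since $P(\theta)=p(m)/2$, we also have $\dot E=-uE+\frac12(1+b)p(m)$. Set

$$\kappa(x)=\frac{(u+B(x))\,p(m)}{2p(x)}\ge\frac u2.$$

Then, for $u>0$,

$$\dot r(x)=\kappa\,\big(r(m)-r(x)\big),\qquad\dot\lambda=\kappa\Big(\frac{1+b}{u+B}-\lambda\Big)\le\kappa\Big(\frac1u-\lambda\Big).\tag{10}$$

As $\theta$ decreases through a threshold, $r(x)$ and $\lambda(x)$ are continuous, and the domain $x\le m$ shrinks.

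**Step 2: a bound on the increments of $B$.** We claim that

$$B'-B\le g\,(b+2).\tag{11}$$

Let $\bar H=\sup H$, which we may assume is positive. We first bound $\bar H$. Fix $s=\theta+v$ that is not a threshold, and let $\chi=\exp\big(-\int_\theta^s(m(s)-m(t))\,dt\big)$.

A left-mover crossing $s$ with memory $m(s)+z$ flies directly to $\theta$ with probability $\chi e^{-zv}$. So each leftward crossing of $s$ contributes at most $\chi/(ev)$ to the expected positive part of the exit memory minus $m(s)$. By the crossing bound, each such crossing is the last with probability at least $\chi/2$. Their expected number is thus at most $2/\chi$, and

$$\bar H\le m(\theta+v)-m+\frac2{ev}.\tag{12}$$

Let $A(s)=\int_\theta^s(m(t)-x')\,dt$. By (4) and $V^H(s,m(s))\le2H(s)$,

$$V^H(s,x')\le2H(s)+\bar H\,(m(s)-x')\int_s^\Theta F_{x'}(s,s')\,ds'.$$

Insert this into (4) at the point $\theta$, use $F_x\le F_{x'}$, and exchange the integrals. We obtain

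$$B'-B\le g\Big(b+\bar H\int_\theta^\Theta Ae^{-A}\,ds\Big).$$

Change variables to $w=\bar H(s-\theta)$. Then $A$ is convex and nondecreasing with $A(0)=0$. By (12), $dA/dw\ge1-1/e>1/1.6$ for $w\ge2$. It remains to show that $\int Ae^{-A}\,dw\le2$.

If the range of $w$ has length at most $2$, the integral is at most $2/e$. Otherwise put $A_2=A(2)$ and $T=(1+A_2)e^{-A_2}$. The part $w\ge2$ contributes at most $1.6\,T$. There are two cases.

- If $A_2\ge1$, the total is at most $(2/e)(1+1.6)<2$.
- If $A_2<1$, convexity gives $A(w)\le A_2w/2$ on $[0,2]$. So the part $w\le2$ contributes at most $2(1-T)/A_2$, or zero if $A_2=0$. Since $1-T\le A_2^2/2$, the total is at most $1.6+A_2-0.8A_2^2<2$.

This proves (11).

**Step 3: comparison of rates.** For $u'>0$, we claim that

$$|\kappa-\kappa'|\le\kappa\,\frac gu\,(1+u'\lambda').\tag{13}$$

By (4) and $V\le2G$ from Lemma B.1, we have $\partial_xp\le E$. Convexity of $p$ then gives $p/p'\ge1-g\lambda'$. Since $B/u$ is nonincreasing in $u$,

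$$\frac{\kappa'}\kappa=\frac{u'+B'}{u+B}\cdot\frac p{p'}\ge\frac{u'}u(1-g\lambda')=1-\frac gu(1+u'\lambda').$$

In the other direction, $p\le p'$, (11) and $B\ge ub$ give

$$\frac{\kappa'}\kappa\le1+\frac{g(1+b)}{u+B}\le1+\frac gu.$$

**Step 4: the Lipschitz constant at most doubles.** Define

$$\Psi(x,x')=g\max\{1-g\lambda(x),\ \tfrac12\}\in[g/2,\,g].$$

For $0\le v\le1$, we have $(1+v)\max\{1-v,\frac12\}\le1$. Taking $v=u'\lambda'$ in (13) gives

$$|\kappa-\kappa'|\,\Psi(x',m)\le\kappa\,\frac{gu'}u.\tag{14}$$

This also holds when $u'=0$, with $\Psi(m,m)=0$.

Next, for almost every $\theta$,

$$\dot\Psi\ge\kappa\Big(\frac{gu'}u-\Psi\Big).\tag{15}$$

On the first branch of the maximum, this is the bound on $\dot\lambda$ in (10). On the second branch, $g/u\ge g\lambda\ge\frac12$. Then $u'/u\le\frac12$, so the right side is nonpositive, while $\dot\Psi=0$.

By (10),

$$\dot r'-\dot r=-\kappa(r'-r)+(\kappa'-\kappa)\big(r(m)-r'\big).$$

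Let $\zeta(x,x')=|r'-r|-2K\Psi(x,x')$. By (14) and (15), almost everywhere,

$$\dot\zeta(x,x')\le-\kappa\,\zeta(x,x')+|\kappa-\kappa'|\,\zeta(x',m),\qquad\zeta(m,m)=0.$$

By hypothesis, $\zeta\le0$ at $\theta=-1$. On each interval where $m$ is constant, the inequality preserves $\zeta\le0$, first for the pairs $(x,m)$ and then for all pairs. Thresholds only shrink the domain. Hence $r_\theta$ is $2K$-Lipschitz for every $\theta<-1$.

**Step 5: decay.** Since $\kappa\ge u/2\ge|r(x)-r(m)|/(4K)$, equation (10) moves $r(x)$ toward $r(m)$ at speed at least $|r(x)-r(m)|^2/(4K)$. Apply this at a maximizer and a minimizer among the support points. The oscillation $O$ then satisfies $\dot O\le-O^2/(8K)$ almost everywhere, and it cannot increase at a threshold. Integrating gives the lemma. ∎

*Proof of Lemma B.4.* **Memories at the origin.** Consider a walk on $[\theta,\Theta]$ with $\theta\le-1$, started at an endpoint or by a refreshment.

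A crossing of $0$ with memory $x<-1$ comes from a flight through $-1$. That flight reaches $0$ with probability at most $e^{x+1}$. So each rightward passage of $-1$ contributes at most $\sup_{x\le-1}|x|e^{x+1}=1$ to the expected sum of $|x|$ over these crossings. By the crossing bound and (9), each such passage leads to a crossing of $0$ before the next passage with probability at least $1/(2e)$. The mirror argument handles $x>1$.

Therefore the expected sum of absolute memories at crossings of $0$ is at most $C$ times the expected number of crossings. Taking $\theta=-\Theta$ gives $|\hat a|\le C$.

When $\theta=-1$, each leftward crossing of $0$ is the last with probability at least $1/(2e)$. So the expected number of crossings is at most $C$. Hence $|f_{-1}|\le C$, and the expected total of $k$ after any refreshment is also at most $C$ in absolute value.

**The numerator.** Let $x\le m((-1)^-)$. By (9), $\int_{-1}^\Theta F_x(-1,s)\,ds\le3$. The extra-clock coupling shows that the law of the first refreshment position is $3$-Lipschitz in $x$ in total variation. So the part of $f_{-1}$ collected after that refreshment is $C$-Lipschitz.

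The part collected during the first flight is

$$(x-\hat a)\,e^{x}\exp\Big(-\int_{-1}^0m(t)\,dt\Big).$$

This is also $C$-Lipschitz, since $x\le0$. Thus $f_{-1}$ is bounded and $C$-Lipschitz.

**The denominator.** Use (5) on $[-1,\Theta]$, with $G$ the probability of a right exit. It gives

$$\partial_xp_{-1}(x)=\int(s+1)F_x(-1,s)\,\omega(ds).$$

If $\Theta=2$, this is at most $3\bar p_{-1}$. Otherwise, (9) gives $F_x(-1,s)\le e^{-(s-1)}F_{m(1)}(1,s)$ for $s\ge1$. Since $(s+1)e^{-(s-1)}\le2$ there,

$$\partial_xp_{-1}(x)\le2G(1)+2\big(V(1,m(1))-G(1)\big)\le4G(1).$$

Also by (5), $\bar p_{-1}\ge F_{m(-1)}(-1,1)\,G(1)\ge e^{-4}G(1)$.

In both cases $p_{-1}/\bar p_{-1}$ is $C$-Lipschitz, with values in $[\frac12,1]$. So $r_{-1}=f_{-1}/p_{-1}$ is $C/\bar p_{-1}$-Lipschitz.

Finally, at least half of $F(-1)$ comes from points $x\ge m(-1)\ge-1$. For these, $F_x(-1)\le e$. Hence $F(-1)\le2e$. ∎

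### B.3 Proof of Theorem 3.3

We may assume $\Delta\Theta\ge1$, since otherwise the claim is trivial. The mean and $J$ are weakly continuous on distributions on $I$. So we may also assume that $\pi$ and $\pi'$ have finite support, and that $-\Theta,0,\Theta$ are not thresholds of $\nu=(\pi+\pi')/2$.

Write $\pi=(1+h)\nu$ and $\pi'=(1-h)\nu$, where $|h|\le1$. Apply Theorem 3.2 to $\nu$, and integrate (1) against $h\nu$. Put $e_j=\mathbb E_{\nu_{\theta_j}}[hs_j]$. Since $\mathbb E_\nu h=0$ and $F\le e^{\Delta\Theta}$,

$$\tfrac12|\operatorname{mean}\pi-\operatorname{mean}\pi'|\le\frac C\Theta+Ce^{5\Delta\Theta}\sum_{|\theta_j|<\Theta}(x_j-x_{j-1})|e_j|.\tag{16}$$

It remains to bound the sum by the regret. Let $S_j^\pm(\theta)=\mathbb E_{\nu_\theta}[(1\pm h)s_j]$. These functions are $\Delta$-Lipschitz in $\theta$, and they equal $\pm e_j$ at $\theta_j$. So they have opposite signs, and moduli at least $|e_j|/2$, on a subinterval of $[-\Theta,\Theta]$ of length $|e_j|/(2\Delta)$.

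The convex functions $\delta\mapsto\mathbb E_{\nu_\theta}[(1\pm h)|X-\delta|]$ have slopes $-S_j^\pm(\theta)$ on $(x_{j-1},x_j)$. When these slopes have opposite signs, their minimizers lie on opposite sides of that interval. Each point of the interval then lies between $\delta(\theta)$ and one of the two minimizers. So the interval contributes at least $(x_j-x_{j-1})\min_\pm|S_j^\pm(\theta)|$ to the sum of the two regrets.

The measures $(1\pm h)\nu_\theta$ are multiples of $\pi_\theta$ and $\pi'_\theta$, with factors at most two. Integrating in $\theta$ gives

$$\sum_{|\theta_j|<\Theta}(x_j-x_{j-1})\frac{e_j^2}{4\Delta}\le2\big(J(\pi)+J(\pi')\big).$$

By Cauchy–Schwarz, the sum in (16) is at most $\Delta\sqrt{8(J(\pi)+J(\pi'))}$. This proves the theorem. ∎
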